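# Exact Randomization-Based Bounds for the Duration of a Treatment Benefit in Matched Pairs

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomization tests for paired censored outcomes can show that a treatment has acted by a given time, but this does not show how long its benefit lasts. We study the duration of benefit, defined as the last time at which some unit is alive because of treatment. We construct a lower confidence bound for it that is valid in finite samples under Rosenbaum's sensitivity model, assuming that censoring times are unaffected by treatment. We then determine how much any valid method could learn. For every hypothesis that restricts the potential outcomes pair by pair, and every alternative with independent pairs and random assignment, we derive the most powerful sensitivity analysis. For independent, identically distributed units with continuous survival curves and random censoring, we obtain the largest attainable design sensitivity for the duration, and the required number of pairs up to logarithmic factors. In that model, if a valid method that knows the true distributions can establish a given duration from $N$ pairs, our bound establishes it from $O(N\log^3N)$ pairs without knowing them. The constant depends only on the significance level.

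## 1 Introduction

### 1.1 Motivating Example

Lee and Lee (2024) studied social engagement and survival in 1,474 matched pairs from the Korean Longitudinal Study of Aging. Their Kaplan–Meier curves separate for about a decade and then draw together, and their stated aim was to identify how long the effect lasted. They tested the hypotheses
$$H_0(\tau):\ \min(s_{1ij},\tau)=\min(s_{0ij},\tau)\quad\text{for all units } ij$$
at several times $\tau$, where $s_{1ij}$ and $s_{0ij}$ are the potential survival times. They used pseudo-observations as scores and combined the results by closed testing.

These hypotheses locate the onset of an effect. Once $H_0(\tau)$ is false it is false at all later times, so a rejection at year 14 is compatible with an effect that ended in year 3.

The problem also appears in the test statistic. Suppose that in half of the pairs both units have $s_0=1$, $s_1=3$ and censoring time 2. In the other half, both have $s_0=s_1=10$ and censoring time 5. Treatment changes nobody's vital status after time 3. Yet every pair of the first kind has a pseudo-observation difference of $+1$ at $\tau=4$. For any fixed allowance for hidden bias, the test at $\tau=4$ therefore rejects in large samples.

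A statement about duration requires a hypothesis that leaves early effects unrestricted. Under such a hypothesis the missing outcomes cannot be imputed, and it is not clear which tests are valid or which are best.

### 1.2 Our Contribution

Randomization inference for censored outcomes has mostly concerned sharp null hypotheses (Rosenbaum, 2002; Li and Small, 2023) and effect summaries obtained by inverting them (D'Agostino McGowan et al., 2026). Caughey et al. (2023) showed that many randomization tests remain valid when individual effects are only bounded on one side, and Fogarty (2020) studied paired sensitivity analysis with heterogeneous effects. On optimality, Lehmann and Stein (1949) found the most powerful permutation test of a sharp null without hidden bias. With hidden bias, Rosenbaum (2012) and Howard and Pimentel (2021) gave adaptive tests of the sharp null that attain the best design sensitivity within a family of statistics. To our knowledge, neither a confidence bound for the duration nor a limit applying to all valid analyses of it has been given.

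This article has three main results.

1. **The most powerful sensitivity analysis** (Theorem 1). For any pair-level hypothesis and any specified alternative with independent pairs and random assignment, we find a test that is exactly most powerful at each sample size and each value of the sensitivity parameter. It answers, for a specified alternative, the question of Lee and Lee (2024) about the best choice of scores.
2. **An exact and nearly optimal bound for the duration** (Theorems 2 and 3). The bound is valid whenever treatment does not alter censoring times. Suppose in addition that units are i.i.d., survival curves are continuous and censoring is random. Then the bound has the largest possible design sensitivity, and it matches every valid competitor up to logarithmic factors in the sample size. The curves may rejoin or cross any number of times.
3. **The limits of time-specific tests** (Theorem 4 and Section 4). Under stated shape conditions in the same model, McNemar's test at a single time is uniformly most powerful. In other cases a long duration can be established although no valid test can establish a benefit at any one time.

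Several ingredients come from earlier work. The monotonicity argument in Lemma 1 follows Caughey et al. (2023); valid permutation tests built from upper sets also appear in arXiv:2612.27481. Our least squares score is a projection of the type studied by Brunk (1965). It is a dual form of the density decomposition of Chan and Xue (2024) and Chan (2026), who treat finite and closed relations. Thresholded likelihood ratios and least favorable pairs go back to Huber (1965) and Huber and Strassen (1973), and Kaido and Zhang (2019) apply them to incomplete models. Heller et al. (2009) used sample splitting to improve design sensitivity.

## 2 Notation and Review

### 2.1 Notation: Paired Censored Data

There are $I$ pairs. We set $V_i=1$ if unit $i1$ is treated and $V_i=-1$ if unit $i2$ is treated. Unit $ij$ has potential survival times $s_{0ij},s_{1ij}\in(0,\infty)$ and a censoring time $C_{ij}\in(0,\infty]$ that does not depend on treatment. The collection $\mathcal F$ of these quantities is fixed, so censoring may be arbitrarily informative.

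In arm $z$ a unit shows the outcome
$$y_z=(Y,\Delta)=\bigl(\min(s_z,C),\,1\{s_z\le C\}\bigr),$$
called a death if $\Delta=1$ and a censoring otherwise. The *record* $O_i$ of pair $i$ lists the treated outcome and then the control outcome. Thus $O_i=o_i(V_i)$, where
$$o_i(1)=(y_{1i1},y_{0i2}),\qquad o_i(-1)=(y_{1i2},y_{0i1}).$$
Let $\mathcal A_t=\{Y>t\}\cup\{(t,0)\}$ be the set of outcomes known to be alive at time $t$. In particular, $\mathcal A_0$ contains every outcome.

### 2.2 Sensitivity Analysis in Observational Studies

In the model of Rosenbaum (1987), the $V_i$ are independent given $\mathcal F$ and
$$\frac1{1+\Gamma}\le\Pr(V_i=1\mid\mathcal F)\le\frac{\Gamma}{1+\Gamma}.\tag{1}$$
Fix $\Gamma\in[1,\infty)$ and $\alpha\in(0,1/2)$. A possibly randomized test is *valid* if it rejects with probability at most $\alpha$ for every $\mathcal F$ satisfying the hypothesis and every assignment law satisfying (1).

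Given scores $x=(x_1,\dots,x_I)$, let $T^+=\sum_i\varepsilon_i|x_i|$. Here the $\varepsilon_i$ are independent signs with $\Pr(\varepsilon_i=1)=\Gamma/(1+\Gamma)$. The worst-case $p$-value is
$$p(x)=\Pr\Bigl(T^+>\sum_ix_i\Bigr)+\zeta\Pr\Bigl(T^+=\sum_ix_i\Bigr),\tag{2}$$
where $\zeta$ is an independent uniform variable. Setting $\zeta=1$ gives the usual conservative version. With scores in $\{-1,0,1\}$, (2) is McNemar's test.

### 2.3 Power and Design Sensitivity

Following Rosenbaum (2004), power is computed in a *favorable situation*, in which there is an effect and no hidden bias. For us this means that $V$ is uniform and that, independently of $V$, the records are independent with laws $\Pi_1,\dots,\Pi_I$. The design sensitivity of a test is the value of $\Gamma$ below which its power tends to one and above which it does not.

## 3 Method

### 3.1 Hypotheses about Duration

Treatment keeps unit $ij$ alive during the interval $[s_{0ij},s_{1ij})$, which may be empty. The *duration of benefit* is
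$$\tau_{\mathcal F}=\max\{s_{1ij}:s_{1ij}>s_{0ij}\},$$
with $\max\emptyset=0$. We consider two hypotheses:
$$H_D(\tau):\ s_{1ij}\le\max(s_{0ij},\tau)\ \text{ for all }ij,\qquad H_P(\tau):\ \text{no unit has } s_{0ij}\le\tau<s_{1ij}.$$
The first says that $\tau_{\mathcal F}\le\tau$. The second is pointwise, and $H_D(\tau)$ is the intersection of $H_P(t)$ over $t\ge\tau$.

A unit satisfying $H_D(\tau)$ can have outcomes $y_1=(Y_1,\Delta_1)$ and $y_0=(Y_0,\Delta_0)$ exactly when one of the following holds:

- (R1) $y_1=y_0$;
- (R2) $y_1$ is a death and $Y_1\le Y_0$;
- (R3) both are deaths and $Y_1\le\tau$;
- (R4) $y_1$ is a censoring, $y_0$ is a death, and $Y_0\le Y_1<\tau$.

This follows by checking the four values of $(\Delta_1,\Delta_0)$. We call such outcomes *compatible*.

More generally, a *pair-level hypothesis* states that $(o_i(1),o_i(-1))\in\mathcal R$ for all $i$, and imposes no other restriction on the potential records. Here $\mathcal R$ is any symmetric relation on a measurable space of records in which each record has at least one partner. The hypotheses $H_0(\tau)$, $H_D(\tau)$ and $H_P(\tau)$ are all of this form. A measurable score $g$ is *admissible* if
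$$g(o)+g(o')\le0\quad\text{for all }(o,o')\in\mathcal R.$$

**Lemma 1.** *If real scores satisfy $x_i(1)+x_i(-1)\le0$ for all $i$, then under (1) the $p$-value (2) computed from $x_i=x_i(V_i)$ satisfies $\Pr(p\le\eta)\le\eta$ for all $\eta\in[0,1]$.*

Admissible scores therefore give valid tests, even when they are not fixed under the hypothesis.

### 3.2 The Most Powerful Sensitivity Analysis

For a record law $\Pi_i$, let $d_i$ solve the least squares problem
$$\text{minimize }\int(1-d)^2\,d\Pi_i\quad\text{over admissible }d\text{ with values in }[-1,1].\tag{3}$$
When there are finitely many records, this is a quadratic program. Define
$$\psi_\Gamma(a)=\operatorname{sgn}(a)\left(\log\frac{1+|a|}{1-|a|}-\log\Gamma\right)_+,\qquad X_i=\psi_\Gamma\{d_i(O_i)\}.$$
Infinite scores are replaced by $\pm\omega$, where $\omega$ exceeds the sum of the finite $|X_i|$. The value of (2) does not depend on which such $\omega$ is used.

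**Theorem 1.** *For every pair-level hypothesis and all laws $\Pi_1,\dots,\Pi_I$, problem (3) has a solution. The test that rejects when $p(X)\le\alpha$ is valid. In the favorable situation with these laws, no valid test has greater power.*

The laws $\Pi_i$ affect only power, so a wrong working model does not invalidate the test. They may depend on covariates and may have any dependence within pairs. The same $d_i$ serves for every $I$, $\alpha$ and $\Gamma$.

### 3.3 A Lower Confidence Bound for the Duration

Theorem 1 requires a specified alternative. We next construct a procedure that does not.

A *comparison at $\tau$* consists of three sets of outcomes. The first is $U=\mathcal A_{t'}$, where $t'=0$ or $t'\ge\tau$. The other two are
$$L=\{\Delta=1,\ \ell<Y\le t\}\cup\{\Delta=0,\ Y\in B\},\qquad L'=\{\Delta=1,\ Y\le t\}\cup\{\Delta=0,\ Y\in B\},\tag{4}$$
where $0\le\ell\le\tau\le t\le\infty$ and $B$ is a Borel set with $(\ell,\tau)\subseteq B\subseteq(0,t]$. Taking $\ell=0$, $t=\infty$ and $B=(0,\infty)$ makes $L$ and $L'$ the whole space.

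For compatible outcomes, $y_1\in U$ implies $y_0\in U$, and $y_0\in L$ implies $y_1\in L'$. Put
$$E_+=U\times L,\qquad E_-=L'\times U.$$
If one potential record of a pair lies in $E_+$, the other lies in $E_-$. Hence $1_{E_+}-1_{E_-}$ is admissible for $H_D(\tau)$. The *$p$-value of the comparison* is the conservative version of (2) with this score.

To choose $B$, use the first $n=\lfloor I/2\rfloor$ pairs as a pilot sample, assuming $I\ge2$. Let $\hat P_z(c)$ be the fraction of pilot outcomes in arm $z$ that lie in $\mathcal A_c$. With $\delta^2=2\log(2n)/n$, define for $\lambda\ge0$
$$\hat B_\lambda=\Bigl\{c:\sqrt{\hat P_0(c)}-\delta>\sqrt\lambda\,\Bigl(\sqrt{\hat P_1(c)}+\delta\Bigr)\Bigr\}.$$
On the remaining $m=I-n$ pairs, examine the comparisons with
$$B=(\ell,\tau)\cup\bigl(\hat B_\lambda\cap(0,t]\bigr),$$
over all $(\ell,\tau,t,t',\lambda)$. Let $\hat\tau$ be the supremum of those $\tau$ for which some comparison has $p$-value at most $\alpha/(4m+1)^5$, with $\sup\emptyset=0$. Only polynomially many comparisons differ on the data, so $\hat\tau$ can be computed in polynomial time.

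**Theorem 2.** *For every $\mathcal F$ and every assignment law satisfying (1), $\Pr(\hat\tau>\tau_{\mathcal F})\le\alpha$.*

We call any statistic with this property a *valid lower bound*.

### 3.4 Sample Size and Design Sensitivity under Random Censoring

The *random censoring model* is the favorable situation in which:

- the $2I$ units are i.i.d.;
- $C$ is independent of $(s_0,s_1)$;
- the curves $K_z(t)=\Pr(s_z>t)$ are continuous.

The law $G$ of $C$ is arbitrary. Let $P_z$ be the law of $y_z$, so that records have law $P_1\otimes P_0$. Define
$$\mathcal J(\tau)=\frac1{1+\Gamma}\,\sup\Bigl(\sqrt{P_1(U)P_0(L)}-\sqrt{\Gamma\,P_0(U)P_1(L')}\Bigr)_+^2,\tag{5}$$
where the supremum is over all comparisons at $\tau$.

**Theorem 3.** *There is a universal constant $c_0$ such that the following hold in the random censoring model, for all $I\ge2$, $\Gamma\ge1$ and $\tau>0$.*

*(a) If $I\mathcal J(\tau)\ge c_0\log(I/\alpha)$, then $\Pr(\hat\tau\ge\tau)\ge1-7/I$.*

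*(b) Every valid test of $H_D(\tau)$, including one chosen with knowledge of $K_0$, $K_1$ and $G$, has power at most*
$$\alpha+\sqrt{I\mathcal J(\tau)}\,\log\{e/\mathcal J(\tau)\},$$
*where the second term is zero if $\mathcal J(\tau)=0$. Part (b) also holds for $I=1$.*

Thus $1/\mathcal J(\tau)$ is the number of pairs needed to show that the benefit lasts until $\tau$, up to logarithmic factors. From (5), $\mathcal J(\tau)>0$ exactly when $\Gamma$ is less than
$$\tilde\Gamma(\tau)=\max\Bigl\{1,\ \sup_{t\ge\tau,\ P_1(\mathcal A_t)>0}\frac{K_1(t)}{K_0(t)}\Bigr\}\times\sup_{P_0(L)>0}\frac{P_0(L)}{P_1(L')}.\tag{6}$$

**Corollary 1.** *Assume the random censoring model.*

*(a) Let $\tau^*=\sup\{\tau>0:\tilde\Gamma(\tau)>\Gamma\}$, with $\sup\emptyset=0$. At every sample size, every valid lower bound exceeds $\tau^*$ with probability at most $\alpha$. For each $\tau<\tau^*$, $\Pr(\hat\tau>\tau)\to1$.*

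*(b) Suppose that some valid lower bound based on $N$ pairs exceeds $\tau>0$ with probability at least $2\alpha$. Then $\Pr(\hat\tau\ge\tau)\ge1-7/I$ whenever $I\ge c_\alpha N\log^3(eN)$, where $c_\alpha$ depends only on $\alpha$.*

So (6) is the largest design sensitivity that any analysis of the duration can have, and $\hat\tau$ attains it at every $\tau$. The two factors in (6) may be attained at different times. The first measures an excess of late survivors among the treated, and the second an excess of early exits among the controls.

### 3.5 When a Single Time Point Suffices

Let $M_\tau$ be the randomized McNemar test with score
$$1\{\text{treated outcome}\in\mathcal A_\tau\}-1\{\text{control outcome}\in\mathcal A_\tau\}.$$
It scores a censoring before $\tau$ in the same way as a death, and it is valid for both $H_P(\tau)$ and $H_D(\tau)$. Write
$$k=\frac{K_1(\tau)}{K_0(\tau)},\qquad\rho=\frac{P_1(\mathcal A_\tau^c)}{P_0(\mathcal A_\tau^c)}.$$

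**Theorem 4.** *In the random censoring model, suppose that $\Pr(C\ge\tau)>0$, that $0<K_0(\tau)<K_1(\tau)<1$, that $K_1\ge K_0$ on $[0,\tau]$, and that*
$$P_1(Y\le t,\Delta=0)\le\rho\,P_0(Y\le t)\quad\text{for all }t<\tau.\tag{7}$$
*If $\Gamma<k/\rho$, then $M_\tau$ is a most powerful valid test of $H_P(\tau)$. If $\Gamma\ge k/\rho$, no valid test of $H_P(\tau)$ has power above $\alpha$. If also $K_1(t)\le kK_0(t)$ for all $t\ge\tau$, both conclusions hold for $H_D(\tau)$.*

Because $M_\tau$ does not depend on the alternative, it is uniformly most powerful over the alternatives that meet these conditions with $k/\rho>\Gamma$. Condition (7) holds if there is no censoring before $\tau$. It also holds if $P_1(Y\le t)/P_0(Y\le t)$ is nondecreasing on $(0,\tau)$. The last condition of the theorem describes a benefit that is waning after $\tau$.

## 4 Numerical Illustration

Take a control hazard of $0.2$ and a treated hazard of $h=0.2e^{-0.4}$. This is the proportional hazards scenario of Lee and Lee (2024) at covariate value zero. Let censoring have hazard $0.1$, with follow-up ending at time 5.

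Theorem 4 applies to $H_P(\tau)$ for $0<\tau\le5$. It gives the optimal design sensitivity
$$\frac{e^{0.3\tau}-1}{e^{(h+0.1)\tau}-1},$$
which increases in $\tau$. For $H_D(\tau)$, the first factor of (6) is $e^{5(0.2-h)}$. The second is attained with $\ell=0$ and $B=(0,\tau)$, which leaves a maximization over $t$. Table 1 evaluates these formulas.

**Table 1.** Largest design sensitivities attainable by any valid test.

| Hypothesis | $\tau=1$ | $\tau=2$ | $\tau=3$ | $\tau=4$ | $\tau=5$ |
|---|---|---|---|---|---|
| $H_P(\tau)$ | 1.33 | 1.38 | 1.43 | 1.50 | 1.57 |
| $H_D(\tau)$ | 1.78 | 1.69 | 1.64 | 1.60 | 1.57 |

At $\Gamma=1.6$, a large study will show that the benefit lasts beyond time 3. At the same $\Gamma$, no valid test of $H_P(\tau)$ has power above $\alpha$, for any $\tau\le5$ and any sample size. Better time-specific scores cannot close this gap.

## 5 Discussion

The validity of $\hat\tau$ needs only (1) and censoring that is unaffected by treatment. Its near-optimality is proved only in the random censoring model, where the two units of a pair are independent.

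Some restriction of this kind is necessary. Let $\Gamma=1$, let there be no censoring, and take $k$ disjoint intervals $[v_j,u_j]$ beyond $\tau$, each with a sign $\sigma_j$. Each pair draws $j$ uniformly. It shows deaths at $(u_j,v_j)$ if $\sigma_j=1$, and at $(v_j,u_j)$ otherwise. The records with $\sigma_j=1$ have a set of partners of probability zero. A test that knows the signs therefore needs only a bounded number of pairs, provided a third of the signs are positive. If the signs are random, however, the data are within total variation $I^2/k$ of data generated under Fisher's null. No single procedure can then keep up with the informed test as $k\to\infty$.

Three questions remain. First, we have not determined the best power of the logarithm in Corollary 1. Second, our constants and the Bonferroni factor in $\hat\tau$ are large, so Theorems 1 and 4 will usually be preferable at moderate sample sizes. Third, rejecting $H_D(\tau)$ shows that at least one unit benefits after $\tau$. An optimal bound on the number of such units would be a useful next step.

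## Appendix A: Technical Proofs

### A.1 Proof of Lemma 1

Let $\xi_i$ be independent uniform variables and put
$$W(x)=\sum_i\Bigl[(x_i)_+1\bigl\{\xi_i\le\tfrac1{1+\Gamma}\bigr\}-(-x_i)_+1\bigl\{\xi_i\le\tfrac\Gamma{1+\Gamma}\bigr\}\Bigr].$$
Then $T^+-\sum_ix_i$ has the law of $-2W(x)$, so
$$p(x)=(1-\zeta)\Pr\{W(x)<0\}+\zeta\Pr\{W(x)\le0\}.$$
Since $W$ is nondecreasing in each $x_i$, $p$ is nonincreasing in each $x_i$.

Let $c_i=\{x_i(1)-x_i(-1)\}/2$. The hypothesis gives $x_i(v)\le vc_i$ for both values of $v$. So the observed $p$-value is at least $p(V_1c_1,\dots,V_Ic_I)$. The latter is the randomized upper tail probability of $\sum\varepsilon_i|c_i|$, evaluated at $\sum V_ic_i$. Under (1), $\sum V_ic_i$ is stochastically no larger than $\sum\varepsilon_i|c_i|$, which proves the claim. $\square$

### A.2 A Bound on the Power of Every Valid Test

We will apply the following results both to pairs and to single units. Let $\mathcal R$ be any relation on a measurable space whose two projections are onto. Let $P_+$ and $P_-$ be probability measures on that space. Let $\mathcal K$ be the convex cone of bounded measurable pairs $g=(g_+,g_-)$ with $g_+(o)+g_-(o')\le0$ for all $(o,o')\in\mathcal R$.

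**Lemma 2.** *The loss $\int(1-g_+)^2dP_++\int(1-g_-)^2dP_-$ has a minimizer $d\in\mathcal K$ with values in $[-1,1]$. Put*
$$\langle g\rangle=\int g_+(1-d_+)\,dP_++\int g_-(1-d_-)\,dP_-.$$
*Then $\langle g\rangle\le0$ on $\mathcal K$ and $\langle d\rangle=0$. Let $Q_+$ be the law of $d_+$ under $P_+$, let $Q_-$ be the law of $-d_-$ under $P_-$, and let $Q=(Q_++Q_-)/2$. Then*
$$Q_\pm(da)=(1\pm a)\,Q(da).\tag{8}$$

*Proof.* Truncation to $[-1,1]$ preserves $\mathcal K$ and does not increase the loss. By the parallelogram identity, a truncated minimizing sequence is Cauchy in $L^2$. Pass to an almost surely convergent subsequence and let $d_\pm$ be its pointwise lower limits. Lower limits are superadditive, so the constraint holds at every point of $\mathcal R$, and $d$ is a minimizer.

Differentiating the loss along $d+\epsilon g$ gives $\langle g\rangle\le0$.

If $h$ is Lipschitz and $|\epsilon|$ is small, then $a\mapsto a+\epsilon h(a)$ is nondecreasing. Hence $(d_++\epsilon h(d_+),\,d_--\epsilon h(-d_-))\in\mathcal K$ for both signs of $\epsilon$. Differentiating gives
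$$\int h(a)(1-a)\,dQ_+=\int h(a)(1+a)\,dQ_-.$$
The choice $h(a)=a$ gives $\langle d\rangle=0$. Since $h$ is arbitrary, $(1-a)Q_+=(1+a)Q_-$, which is (8). $\square$

**Lemma 3.** *Let $f_\pm$ be bounded and measurable, and let $\beta$ be Lipschitz on $[-1,1]$. Suppose that*
$$(1+a)f_+(o)+(1-a)f_-(o')\le\beta(a)\quad\text{for all }(o,o')\in\mathcal R,\ a\in[-1,1].$$
*Then $\int f_+dP_++\int f_-dP_-\le\int\beta\,dQ$.*

*Proof.* Let $\chi(a)=1/\max(1-a^2,\epsilon)$. Writing $a=d_+(o)$ and $a'=-d_-(o')$, define
$$g_+(o)=\chi(a)\{(1+a)f_+(o)-\beta(a)/2\},\qquad g_-(o')=\chi(a')\{(1-a')f_-(o')-\beta(a')/2\}.$$
On $\mathcal R$ we have $a\le a'$. If $a'$ were replaced by $a$, the sum $g_+(o)+g_-(o')$ would be nonpositive. The expression for $g_-$ is Lipschitz in $a'$, with a constant $\Lambda$ not depending on $o'$. Therefore $g_+(o)+g_-(o')\le\Lambda(a'-a)$, which says that $g+\Lambda d\in\mathcal K$.

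By Lemma 2, $\langle g\rangle\le0$. Using (8), this reads
$$\int\chi(d_+)(1-d_+^2)f_+\,dP_++\int\chi(d_-)(1-d_-^2)f_-\,dP_-\le\int\chi(a)(1-a^2)\beta(a)\,dQ.$$
Letting $\epsilon\downarrow0$ gives the claimed inequality with the integrals restricted to $|d_\pm|<1$ and $|a|<1$.

It remains to treat the endpoints. By (8), $P_\pm(d_\pm=-1)=0$ and $P_\pm(d_\pm=1)=2Q\{\pm1\}$. Every point has a partner, so the hypothesis at $a=\pm1$ gives $2f_\pm\le\beta(\pm1)$ everywhere. Adding these contributions completes the proof. $\square$

Now consider $J$ blocks with assignments $w_j\in\{\pm1\}$ and potential observations $(o_j(1),o_j(-1))\in\mathcal R_j$. Let $\mathcal D$ be a set of laws for $w$. Under the alternative, $w$ has law $\pi_0$, and given $w$ the observations are independent with laws $P_{j,w_j}$. Let $Q_j$ be the measure that Lemma 2 gives for block $j$. Define
$$\beta(a)=\max_\varphi\sum_w\pi_0(w)\varphi(w)\prod_j(1+w_ja_j),\tag{9}$$
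where the maximum is over $\varphi:\{\pm1\}^J\to[0,1]$ with mean at most $\alpha$ under every law in $\mathcal D$.

**Lemma 4.** *Suppose a test $\phi$ has level $\alpha$ for all such potential observations and all laws in $\mathcal D$. Then its power is at most $\int\beta(a)\prod_jQ_j(da_j)$.*

*Proof.* Fix $(o_j(1),o_j(-1))\in\mathcal R_j$ and $a_j\in[-1,1]$ for $j\le k$, and put
$$F_k=\sum_w\pi_0(w)\prod_{j\le k}(1+w_ja_j)\int\phi\{w,o_1(w_1),\dots,o_k(w_k),x_{k+1},\dots,x_J\}\prod_{j>k}P_{j,w_j}(dx_j).$$
We show by downward induction that $F_k\le\int\beta(a)\prod_{j>k}Q_j(da_j)$.

For $k=J$ this holds because $\phi$ has level $\alpha$. For the inductive step, fix the arguments with $j<k$ and split the sum according to $w_k$. This gives
$$F_k=(1+a_k)f_+\{o_k(1)\}+(1-a_k)f_-\{o_k(-1)\},\qquad F_{k-1}=\int f_+dP_{k,+}+\int f_-dP_{k,-}$$
for bounded measurable $f_\pm$. The function $\beta$ is Lipschitz, being a maximum of uniformly Lipschitz functions. So Lemma 3 gives the bound for $k-1$. Finally, $F_0$ is the power. $\square$

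### A.3 Proof of Theorem 1

Take pairs as blocks, with $P_{i,+}=P_{i,-}=\Pi_i$. Since $\mathcal R$ is symmetric, replacing both $d_+$ and $d_-$ by their average preserves the constraint and does not increase the loss. So (3) has a solution, and any solution $d_i$ gives a minimizer $(d_i,d_i)$ in Lemma 2.

*Validity.* Given $\mathcal F$, choose one $\omega$ larger than the sum of all finite absolute potential scores. The transformation $\psi_\Gamma$ is odd and nondecreasing on the values that occur. The potential scores therefore satisfy the hypothesis of Lemma 1.

*Power.* Let $A_i=V_id_i(O_i)$, so that $X_i=V_i\psi_\Gamma(A_i)$. By (8), the $A_i$ are independent with laws $Q_i$. Given $A=a$, the assignment has law
$$q_a(v)=\prod_i\frac{1+v_ia_i}2.$$
Let $a_i^*$ be $a_i$ truncated to $[-\kappa,\kappa]$, where $\kappa=(\Gamma-1)/(\Gamma+1)$. The law $q_{a^*}$ satisfies (1).

The ratio $q_a(v)/q_{a^*}(v)$ is a nondecreasing function of $\sum v_i\psi_\Gamma(a_i)$. If all $|a_i|<1$, it is proportional to $\exp\{\frac12\sum v_i\psi_\Gamma(a_i)\}$. Otherwise it vanishes unless $v_i=a_i$ whenever $|a_i|=1$, and the convention on $\omega$ ranks those assignments highest.

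Under $q_{a^*}$, the sum $\sum v_i\psi_\Gamma(a_i)$ has the law of $T^+$. Given $A=a$, our test is therefore the Neyman–Pearson level $\alpha$ test of $q_{a^*}$ against $q_a$. Every $\varphi$ in (9) has level $\alpha$ under $q_{a^*}$, so the conditional power of our test is at least $\beta(a)$. Integrating over $a$ and applying Lemma 4 completes the proof. $\square$

### A.4 Proof of Theorem 2

Condition on the pilot assignments. This fixes the sets $\hat B_\lambda$ and leaves (1) intact for the other pairs. Those pairs have $4m$ potential outcomes.

Each of the five nested families
$$\{Y>\ell\},\quad\{Y<\tau\},\quad\{Y\le t\},\quad\mathcal A_{t'},\quad\{Y\in\hat B_\lambda\}$$
picks out at most $4m+1$ subsets of these outcomes. So the comparisons give at most $(4m+1)^5$ distinct $p$-values, viewed as functions of the assignment. Those with $\tau\ge\tau_{\mathcal F}$ satisfy Lemma 1. If $\hat\tau>\tau_{\mathcal F}$, one of them is at most $\alpha/(4m+1)^5$. A union bound finishes the proof. $\square$

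### A.5 Proof of Theorem 3(a)

We use two standard inequalities. First, if $X$ is binomial with mean $\mu$ and $x\ge0$, then
$$\Pr\{\pm(\sqrt X-\sqrt\mu)\ge x\}\le e^{-x^2}.\tag{10}$$
This follows from Chernoff's bound and $y\log(y/\mu)-y+\mu\ge(\sqrt y-\sqrt\mu)^2$; see also Okamoto (1959).

Second, McNemar's $p$-value with $N_+$ positive and $N_-$ negative scores is at most
$$\exp\Bigl\{-\bigl(\sqrt{N_+}-\sqrt{\Gamma N_-}\bigr)_+^2\big/(1+\Gamma)\Bigr\}.\tag{11}$$
This follows from Chernoff's bound, because the Kullback–Leibler divergence is at least one minus the squared Hellinger affinity.

*Step 1: the pilot sample.* Write $\bar P_z(c)=P_z(\mathcal A_c)=K_z(c)\Pr(C\ge c)$. We claim that, with probability at least $1-1/n$,
$$\Bigl|\sqrt{\hat P_z(c)}-\sqrt{\bar P_z(c)}\Bigr|\le\delta\quad\text{for all }c\text{ and }z.\tag{12}$$
The sets $\mathcal A_c$ are nested, so it suffices to consider a uniform empirical distribution function. A violation anywhere implies a deviation of at least $\delta$ at one of at most $2n$ fixed points of the form $(\sqrt{j/n}\pm\delta)^2$. By (10), the total probability for both arms is at most $4ne^{-n\delta^2}=1/n$. Assume (12) from now on.

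*Step 2: a good comparison is examined.* Put $M=(1+\Gamma)\mathcal J(\tau)$. Choose a comparison for which the square in (5) is at least $M/2$. We may assume $P_0(U)\le P_1(U)$, since otherwise $U=\mathcal A_0$ does better. Write
$$\theta=\Gamma\frac{P_0(U)}{P_1(U)},\qquad q=P_0(L),\qquad q'=P_1(L'),\qquad\epsilon=1-\sqrt{\theta q'/q}.$$
Then $\epsilon\in(0,1]$ and $P_1(U)q\epsilon^2\ge M/2$.

Set $\lambda=\theta/(1-\epsilon/2)$, so that $\lambda\le2\Gamma$. Replace $B$ by $\hat B=(\ell,\tau)\cup(\hat B_\lambda\cap(0,t])$, and let $\hat q,\hat q'$ be the resulting probabilities. Then
$$(\hat q-\lambda\hat q')-(q-\lambda q')=\int_{\hat B\setminus B}(K_0-\lambda K_1)\,dG-\int_{B\setminus\hat B}(K_0-\lambda K_1)\,dG.$$
By (12), the first integral is nonnegative. On $B\setminus\hat B$, (12) gives
$$\sqrt{\bar P_0}-\sqrt{\lambda\bar P_1}\le\delta':=2\delta(1+\sqrt\lambda).$$
Hence $K_0-\lambda K_1\le2\delta'K_0/\sqrt{\bar P_0}$ there, wherever $\bar P_0>0$. Points with $\bar P_0=0$ contribute at most zero to the second integral.

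Let $\mu$ be the measure $K_0\,dG$ restricted to $B$. Its total mass is at most $q$, and $\mu[c,\infty)\le\bar P_0(c)$. Therefore $\int\bar P_0^{-1/2}d\mu\le2\sqrt q$, and the second integral is at most $4\delta'\sqrt q$.

We have $\delta'\le2\delta\sqrt{3(1+\Gamma)}$ and $\delta^2\le6\log(I)/I$. For a large enough universal $c_0$, it follows that $\delta'\le\epsilon\sqrt q/16$. Consequently
$$(1-\epsilon/2)\hat q-\theta\hat q'\ge q\{1-\epsilon/2-(1-\epsilon)^2\}-\epsilon q/4\ge\epsilon q/4.$$
Thus $\hat q>0$ and
$$\hat q-\theta\hat q'\ge\epsilon(q/4+\hat q/2)\ge\epsilon\sqrt{q\hat q/2}.$$
Dividing by $\sqrt{\hat q}+\sqrt{\theta\hat q'}\le2\sqrt{\hat q}$ gives $\sqrt{\hat q}-\sqrt{\theta\hat q'}\ge\epsilon\sqrt{q/8}$. So the events of the examined comparison have probabilities $e_\pm$ with
$$\sqrt{e_+}-\sqrt{\Gamma e_-}\ge\sqrt M/4.$$

*Step 3: it is significant.* Removing $E_+\cap E_-$ from both events preserves the last inequality. Indeed, $z\mapsto\sqrt{e_+-z}-\sqrt{\Gamma(e_--z)}$ is nondecreasing on $[0,e_-]$.

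Apply (10) with $x^2=\log m$ to the remaining pairs, which are independent of the pilot. With probability at least $1-2/m$,
$$\frac{\sqrt{N_+}-\sqrt{\Gamma N_-}}{\sqrt{1+\Gamma}}\ge\frac{\sqrt{m\mathcal J(\tau)}}4-\sqrt{2\log m}.$$
For a large enough universal $c_0$, (11) is then at most $\alpha/(4m+1)^5$, and so $\hat\tau\ge\tau$. The total failure probability is at most $1/n+2/m\le7/I$. $\square$

### A.6 Proof of Theorem 3(b)

Apply Lemma 2 to single units, with $\mathcal R$ given by (R1)–(R4), $P_+=P_1$ and $P_-=P_0$. Put
$$r(a)=\frac{1+a}{1-a},\qquad r_1=r(d_+),\qquad r_0=r(-d_-).$$
Then $r_1(y_1)\le r_0(y_0)$ for all compatible outcomes.

*Step 1: a bound in terms of $r_1$ and $r_0$.* Apply Lemma 4 to the $2I$ units, with $w_{i1}=V_i$ and $w_{i2}=-V_i$. In (9), pair $i$ contributes the factor
$$\tfrac12(1+v_ia_{i1})(1-v_ia_{i2})=m_i\,\frac{1+v_ib_i}2,\qquad m_i=1-a_{i1}a_{i2},\quad b_i=\frac{a_{i1}-a_{i2}}{m_i}.$$
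We set $b_i=0$ if $m_i=0$. By (8), $\int a\,dQ=0$, so $m_i$ is a probability density with respect to $Q\otimes Q$.

In the notation of Section A.3, $\beta(a)\le\prod_im_i\cdot\{\alpha+\mathrm{TV}(q_b,q_{b^*})\}$. Squared total variation is at most one minus the squared Hellinger affinity, and the latter quantity is subadditive over products. Hence
$$\mathrm{TV}(q_b,q_{b^*})^2\le\sum_i\frac{\bigl(\sqrt{1+|b_i|}-\sqrt{\Gamma(1-|b_i|)}\bigr)_+^2}{2(1+\Gamma)}.$$
By Jensen's inequality and the symmetry between the two units, the power is at most $\alpha+\sqrt{I\mathcal H/(1+\Gamma)}$, where
$$\mathcal H=\iint\Bigl(\sqrt{(1+a)(1-a')}-\sqrt{\Gamma(1-a)(1+a')}\Bigr)_+^2\,Q(da)Q(da').$$
By (8),
$$\mathcal H=E\Bigl(1-\sqrt{\Gamma\,r_0(y_0)/r_1(y_1)}\Bigr)_+^2,\tag{13}$$
where $y_1\sim P_1$ and $y_0\sim P_0$ are independent.

*Step 2: the lower tail of $r_0$.* We claim that for each $w\in(0,1]$ with $P_0(r_0<w)>0$, there are sets (4) with
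$$P_0(L)\ge P_0(r_0<w),\qquad P_1(L')\le wP_0(L).\tag{14}$$
Let $S=\{r_0<w\}$ and $S'=\{r_1<w\}$. Every treated outcome compatible with a control outcome in $S$ lies in $S'$. By (8), $P_1(S')<wP_0(S)$.

Let $B_0=\{c:(c,0)\in S\}$. If $C\in B_0$, then $y_1\in S'$ by (R1) and (R2). If $S$ contained no death, we would get $P_0(S)\le\Pr(C\in B_0)\le P_1(S')$, a contradiction. So $S$ contains a death.

Let $\ell$ be the smaller of $\tau$ and the infimum of the death times in $S$. Let $t$ be the larger of $\tau$ and the supremum of all times in $S$. Put $B=B_0\cup(\ell,\tau)$. Death times have no atoms, so $S\subseteq L$ up to a null set. Also $L'\subseteq S'$ up to a null set:

- deaths up to $\tau$ lie in $S'$ by (R3);
- deaths between $\tau$ and $t$ lie in $S'$ by (R2);
- censorings in $(\ell,\tau)$ lie in $S'$ by (R4);
- censorings in $B_0$ lie in $S'$ by (R1).

This proves (14).

*Step 3: the upper tail of $r_1$.* For $u\ge1$ let
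$$t_u=\inf\{t\ge\tau:K_1(t)>uK_0(t)\},$$
and write $\mathcal A=\mathcal A_{t_u}$, with $\mathcal A_\infty=\emptyset$. By continuity, $P_1(\mathcal A)\ge uP_0(\mathcal A)$. We claim that
$$P_1(r_1>u)\le P_1(\mathcal A).\tag{15}$$

Call $(S,S')$ *closed* if every control outcome compatible with a treated outcome in $S$ lies in $S'$. Fix $u'>u$, and apply Lemma 3 with
$$f_+=1_S,\qquad f_-=-u'1_{S'},\qquad\beta(a)=\{1+a-u'(1-a)\}_+.$$
Together with (8), this shows that $P_1(S)-u'P_0(S')$ is maximized over closed pairs by $S=\{r_1>u'\}$ and $S'=\{r_0>u'\}$. Take this pair and suppose $P_1(S)>0$. Then $P_1(S)>P_0(S')$ by (8). The pair $(S\cap\mathcal A,S'\cap\mathcal A)$ is also closed, so maximality gives
$$P_1(S\setminus\mathcal A)\ge u'P_0(S'\setminus\mathcal A).\tag{16}$$

The set $S$ contains no death at or before $\tau$. Suppose it did. Then $S'$ contains all deaths, by (R3). Let $B_1=\{c:(c,0)\notin S'\}$. If $C\in B_1$, then $y_1\notin S$ by (R1) and (R2). Hence $P_0(S'^c)\le\Pr(C\in B_1)\le P_1(S^c)$, which contradicts $P_1(S)>P_0(S')$.

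Next let $B_2=\{c<\tau:(c,0)\in S\}$. If $C\in B_2$, then $y_0\in S'\setminus\mathcal A_\tau$ by (R1) and (R4). Therefore
$$P_1(S\setminus\mathcal A_\tau)\le\Pr(C\in B_2)\le P_0(S'\setminus\mathcal A_\tau).$$

If $t_u>\tau$, we must also consider $\mathcal A_\tau\setminus\mathcal A$. Here $K_1\le uK_0$ on $[\tau,t_u)$, with equality at $t_u$ if it is finite. Let $b$ be the smaller of $t_u$ and the infimum of the death times in $S$. We split the region at $b$.

- On the part with $Y\le b$, the set $S$ consists of censorings up to a null set. These lie in $S'$ and have $P_1$-mass at most $u$ times their $P_0$-mass.
- The remaining part $D=\{Y>b\}\setminus\mathcal A$ is empty if $b=t_u$. Otherwise it lies in $S'$ by (R2), and
$$P_1(D)-uP_0(D)=\{K_1(b)-uK_0(b)\}\Pr(C>b)\le0.$$

Adding these bounds gives $P_1(S\setminus\mathcal A)\le uP_0(S'\setminus\mathcal A)$. Since $u'>u$, comparison with (16) forces $P_1(S\setminus\mathcal A)=0$. Letting $u'\downarrow u$ proves (15).

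*Step 4: integration.* Let $x(\cdot)$ be the quantile function of $\min(1,1/r_1)$ under $P_1$. Let $y(\cdot)$ be that of $\min(1,r_0)$ under $P_0$. Fix $s,s'\in(0,1)$.

If $x(s)<1$, then (15) gives sets $U$ with $P_1(U)\ge s$ and with $P_0(U)/P_1(U)$ at most any prescribed number in $(x(s),1]$. If $x(s)=1$, take $U=\mathcal A_0$. In the same way, (14) or the whole space gives sets with $P_0(L)\ge s'$ and $P_1(L')/P_0(L)\le y(s')+o(1)$. With $M=(1+\Gamma)\mathcal J(\tau)\le1$, the definition (5) yields
$$ss'\bigl(1-\sqrt{\Gamma x(s)y(s')}\bigr)_+^2\le M.$$
If $M=0$, then $\mathcal H=0$. Otherwise (13) gives
$$\mathcal H\le\int_0^1\!\!\int_0^1\min\Bigl(1,\frac M{ss'}\Bigr)ds\,ds'=M\Bigl(1+\log\frac1M+\frac12\log^2\frac1M\Bigr)\le M\log^2\frac eM.$$
Since $M\ge\mathcal J(\tau)$, Step 1 completes the proof. $\square$

### A.7 Proof of Corollary 1

If $\tilde\tau$ is a valid lower bound, then $1\{\tilde\tau>\tau\}$ is a valid test of $H_D(\tau)$.

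For (a), we have $\mathcal J(\tau)=0$ whenever $\tau>\tau^*$. So $\Pr(\tilde\tau>\tau)\le\alpha$ by Theorem 3(b), and we let $\tau\downarrow\tau^*$. If $\tau<\tau^*$, some $\tau'>\tau$ has $\mathcal J(\tau')>0$, and Theorem 3(a) applies at $\tau'$.

For (b), write $\mathcal J=\mathcal J(\tau)$. Theorem 3(b) gives $\alpha\le\sqrt{N\mathcal J}\log(e/\mathcal J)$. Since $\log y\le4y^{1/4}$, this implies $\mathcal J\ge(\alpha/6)^4N^{-2}$. Substituting this into the logarithm gives
$$1/\mathcal J\le c'_\alpha N\log^2(eN).$$
The condition of Theorem 3(a) then holds for all $I\ge c_\alpha N\log^3(eN)$, if $c_\alpha$ is large enough. $\square$

### A.8 Proof of Theorem 4

Let $r=k$ on $\mathcal A_\tau$ and $r=\rho$ elsewhere, and note that $\rho<1<k$. We construct a coupling of $y_1\sim P_1$ with $y_0\sim rP_0$ in which $r(y_1)=r(y_0)$ and the unit satisfies the hypothesis.

On $\mathcal A_\tau$ the two measures have equal mass. Draw $C$ conditionally on $C\ge\tau$. Independently, draw $s_1$ and $s_0$ from their laws conditional on exceeding $\tau$, using the same quantile. This satisfies $H_P(\tau)$. Under the last condition of the theorem, $s_1\le s_0$, so it also satisfies $H_D(\tau)$.

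Outside $\mathcal A_\tau$ the masses are again equal, and we proceed in three stages.

1. Match the control censorings $\rho K_0\,dG$ with identical treated censorings, as (R1) allows.
2. The remaining treated censorings have measure $(K_1-\rho K_0)\,dG$. By (7), their mass up to each $t<\tau$ is at most that of the control deaths under $\rho P_0$. Matching in increasing order pairs each of them with a control death that is no later, as (R4) allows.
3. Match the treated deaths with the remaining control deaths, as (R3) allows.

Divide this coupling by $r$ to obtain a probability measure. Let $(y_1,y_0)$ and $(y_1',y_0')$ be independent draws from it, with values $r$ and $r'$. For a record $(y,y')$ define
$$d(y,y')=\frac{r(y)-r(y')}{r(y)+r(y')}.$$
This is a positive multiple of the score of $M_\tau$, so it is admissible. For any bounded admissible $g$, symmetry gives
$$\int g(1-d)\,d(P_1\otimes P_0)=E\Bigl[\frac{rr'}{r+r'}\{g(y_1,y_0')+g(y_1',y_0)\}\Bigr]\le0,$$
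with equality when $g=d$. It follows that $\int(1-g)^2\ge\int(1-d)^2$, so $d$ solves (3).

The scores of Theorem 1 are therefore $\{\log(k/\rho)-\log\Gamma\}_+$ times those of $M_\tau$. If $\Gamma<k/\rho$, the most powerful test is $M_\tau$. Otherwise all scores vanish, and the most powerful test has power $\alpha$. $\square$
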